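# How Many Arms Does One-Shot Inverse Learning Need in Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha et al. [2024] showed that a single run of Phased Elimination reveals the reward parameter of a stochastic linear bandit, provided that the action set is rich near the optimal arm. We ask how many arms this takes when the action set may be designed freely but must work for every parameter in $\mathbb R^d$ with norm between $1/d$ and $1$. Under Gaussian noise, we prove a lower bound on the relative error for every set of $K$ arms, even if the inverse learner sees the rewards. We also construct action sets on which the actions of each phase and the optimal reward suffice for estimation. For a demonstrator with fixed tuning parameters (error parameter at most $1/4$), the bounds meet in two regimes. With demonstrations of a suitable polynomial length in $d$, a small constant error requires $\exp(\Theta(\sqrt d))$ arms, and this many suffice. In fixed dimension, error $T^{-\rho+o(1)}$ from a demonstration of length $T$ takes $T^{\rho(d-1)+o(1)}$ arms, for every $0<\rho<1/4$.

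## 1 INTRODUCTION

Inverse reinforcement learning (IRL) seeks the reward function behind an agent's behavior. Optimal behavior is usually consistent with many rewards, but an agent that is still learning reveals more. Guo et al. [2022] made this precise for multi-armed bandits. Guha et al. [2024] extended it to linear bandits, where they estimate the reward parameter from one run of Phased Elimination at rate $T^{-(\omega-1)/(2\omega)}$. Here $\omega>1$ describes the geometry of the action set. They also give a lower bound of order $\sqrt{d/T}$.

Their upper bound assumes that suitably placed arms surround the optimal arm at the resolution of the last phase. The number of arms $K$ enters that bound only through a logarithm, and it does not enter their lower bound. One might therefore hope to obtain the same guarantee, for every reward parameter, on a small and well-chosen action set. We determine how far this is possible. The answer is governed by

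$$
r_d(K)=K^{-1/(d-1)}\sqrt{\frac{\log(2+d/\log K)}{\min\{d,\log K\}}}. \tag{1}
$$

**Contributions.** Our results concern Gaussian noise and the worst-case relative error over parameters with norm in $[1/d,1]$. Let $L$ be the number of phases, $\iota$ the demonstrator's error parameter, $\delta$ its failure probability, and $J=\log(KL(L+1)/\delta)$.

- **A lower bound for every action set.** With $K$ arms, every inverse learner has error at least of order $\min\{1,\iota\sqrt{d/(JL)}\,r_d(K)\}$ (Corollary 5.1). This holds even if it sees the rewards, the optimal arm and the optimal reward. It follows from a bound for arbitrary demonstrators (Theorem 5.1).
- **A matching construction.** If $\iota\le1/4$ and $K$ and $L$ exceed explicit thresholds, a least-squares estimator attains this error on an explicit action set, up to a constant times $W^{1/(d-1)}$ (Theorem 6.1). The quantity $W$ is polynomial in $d,J,L,1/\iota$, and the bounds match up to universal constants when $W\le 2^d$.
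- **The number of arms.** Fix $\iota\le1/4$ and $\delta$. With $L=\lceil 12\log_2d\rceil$ phases, a small constant error takes $\exp(\Theta(\sqrt d))$ arms (Corollary 6.1). The optimal arm and its reward alone would require $\exp(\Omega(d))$. In fixed dimension, the rate of Guha et al. can hold for all parameters only with $T^{(d-1)(\omega-1)/(2\omega)-o(1)}$ arms, and this exponent is sharp for $\omega<2$ (Corollary 6.2).

**Outline.** Sections 2 and 3 cover related work and the model. Section 4 gives the construction, Section 5 the lower bound, and Section 6 their consequences. All proofs are in the appendices.

## 2 RELATED WORK

**Inverse bandits.** Guo et al. [2022] lower bound the error in an arm's mean by the inverse square root of its expected number of pulls. This already gives a logarithmic barrier for a fixed multi-armed instance and a demonstrator with logarithmic regret. We ask how far the barrier can be lowered by adding linearly related arms. The closest work is Guha et al. [2024]. From it we take the model, and the idea of assigning a common reward to arms near the elimination threshold and solving a least-squares problem. Petriconi et al. [2026] study a different target, the demonstrator's internal estimates of the gaps.

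**Regret and inference.** Simchi-Levi and Wang [2023] quantify the tradeoff between regret and estimation in multi-armed bandits. Banerjee et al. [2022] and Güçlü and Bose [2024] relate regret to the design matrix on curved action sets. Ma et al. [2026] derive lower bounds from a given family of reward perturbations that vanish at the optimal arm, and treat linear bandits on the Euclidean ball. Our testing argument uses similar accounting, with squared gaps in place of regret, together with the method of Assouad [1983]. The new step is to show that every set of $K$ arms admits a large family of such perturbations, and to find the sharp size. To our knowledge, the best error over all action sets of a given cardinality has not been determined before.

**Convex geometry.** For $d\le K\le2^d$, the quantity (1) has the order of the smallest side length with which $K$ axis-parallel cubes cover the Euclidean unit ball [Schütt, 1984]. Our geometric lemma uses a greedy selection in the spirit of Dvoretzky and Rogers [1950], and a Gaussian measure estimate for polyhedra in the spirit of Gluskin [1989]. We prove the estimates that we need.

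## 3 PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The letters $c$ and $C$ denote positive universal constants that may change between lines.

### 3.1 STOCHASTIC LINEAR BANDITS

Let $d\ge2$, and let $\mathcal A$ consist of $K\ge2$ points in the unit ball of $\mathbb R^d$. Playing $a_t$ yields $x_t=\langle a_t,\theta^*\rangle+\eta_t$, with independent $\eta_t\sim N(0,1)$. The parameter lies in

$$\Theta=\{\theta:1/d\le\|\theta\|\le1\}.$$

We write $a^*$ for an optimal arm, $\mu^*$ for its mean reward, and $\Delta_a=\mu^*-\langle a,\theta^*\rangle$ for the gap of $a$.

### 3.2 PHASED ELIMINATION

As in Algorithm 3 of Guha et al. [2024], the demonstrator runs for $L$ phases. Fix $\iota\in(0,1]$ and $\delta\in(0,1/10]$, and put

$$
\epsilon_\ell=2^{-\ell},\quad \nu_\ell=\iota\epsilon_\ell,\quad J_\ell=\log\frac{K\ell(\ell+1)}{\delta},\quad n_\ell=\frac{2dJ_\ell}{\nu_\ell^2},\quad J=J_L .
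$$

Starting from $\mathcal A_1=\mathcal A$, phase $\ell$ has three steps.

1. Choose a G-optimal design $\pi_\ell$ on $\mathcal A_\ell$ with at most $d(d+1)/2$ support points, by any rule. Let $M_\ell=\sum_a\pi_\ell(a)aa^\top$.
2. Play each arm $\lceil n_\ell\pi_\ell(a)\rceil$ times. Let $V_\ell\succeq n_\ell M_\ell$ be the Gram matrix of these plays and $\theta_\ell$ their least-squares estimate.
3. Set $\tau_\ell=\max_{b\in\mathcal A_\ell}\langle b,\theta_\ell\rangle-2\epsilon_\ell$ and $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\langle a,\theta_\ell\rangle\ge\tau_\ell\}$.

Inverses are taken on the span of $\mathcal A_\ell$. By the theorem of Kiefer and Wolfowitz [1960] (see Lattimore and Szepesvári [2020, Chapter 21]), such a design exists and satisfies

$$
\|a\|_{M_\ell^{-1}}^2\le\dim\operatorname{span}\mathcal A_\ell\ \text{ for all }a\in\mathcal A_\ell,\quad\text{with equality on the support of }\pi_\ell. \tag{2}
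$$

The length of the demonstration obeys $n_L\le T\le 2n_L+Ld^2$. In particular, $4^L\le T$.

### 3.3 INVERSE LINEAR BANDITS

An estimator is *$\varepsilon$-accurate* if, for every $\theta^*\in\Theta$, it satisfies $\|\hat\theta-\theta^*\|\le\varepsilon\|\theta^*\|$ with probability at least $3/4$. We consider two kinds of estimator. Both know $\mathcal A$ and the demonstrator's algorithm.

- An *action estimator* sees $\mu^*$ and the actions, grouped by phase.
- A *fully informed estimator* also sees $a^*$, all rewards, and any internal randomness of the demonstrator.

The second kind can reconstruct the eliminated arms, so it includes the estimator of Guha et al. Let $\mathcal E_{\rm act}(K)$ and $\mathcal E_{\rm full}(K)$ be the infima of $\varepsilon$ over all $K$-arm action sets and all $\varepsilon$-accurate estimators of each kind. Then $\mathcal E_{\rm full}(K)\le\mathcal E_{\rm act}(K)$.

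## 4 METHODOLOGY AND UPPER BOUND

Throughout this section $\iota\le1/4$. For an integer $q\ge2$, define

$$
s=\frac1q,\qquad \gamma=\frac{\iota}{3\sqrt{dJL}},\qquad W=\frac{14d^2L}{\gamma},\qquad \ell_0=\Big\lceil2\log_2\frac{dq}{\gamma}\Big\rceil .
$$

Let $N(q)$ be the number of points of $\mathbb Z^{d-1}$ with norm at most $q$. We assume that

$$K\ge W N(q)\qquad\text{and}\qquad L>\ell_0. \tag{3}$$

### 4.1 THE ACTION SET

Phased Elimination learns most when its active arms are far apart. We therefore want a polytope with few vertices in which, from an optimal vertex, each coordinate can be probed at a small cost in reward.

Let $\phi$ be the piecewise linear interpolation of $x\mapsto x^2$ at the points of $s\mathbb Z$, and set

$$\mathcal B=\Big\{y\in\mathbb R^d:\sum_i\phi(y_i)\le1\Big\}.$$

This symmetric polytope contains the vectors $\pm e_i$ and lies in the Euclidean unit ball. Let $\|\cdot\|_{\mathcal B}$ be the norm with unit ball $\mathcal B$. We call the vertices of $\mathcal B$ *hubs*. Each hub $y$ has $3d$ *endpoints*:

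$$
b_{y,i}=(1-s^2)\frac{y+se_i}{\|y+se_i\|_{\mathcal B}},\qquad \frac{e_i}2,\qquad-\frac{e_i}2\qquad(1\le i\le d).
$$

Let $\Lambda$ consist of the numbers $1,(1+\gamma)^{-1},(1+\gamma)^{-2},\dots$, ending with the first one that is at most $\gamma^2\epsilon_L$. A *probe* is a point $y+\lambda(b-y)$, where $y$ is a hub, $b$ is one of its endpoints and $\lambda\in\Lambda$.

The action set consists of all hubs and probes, padded to size $K$ with arbitrary points of $\frac12\mathcal B$. Condition (3) leaves room for this (Appendix D.4). The first lemma shows that the endpoints $b_{y,i}$ have small gaps.

**Lemma 4.1 (Gaps of the Endpoints).** *If the hub $y$ is optimal for $\theta^*$, then*

$$\Big(\sum_i\Delta_{b_{y,i}}^2\Big)^{1/2}\le49s^2\sqrt d\,\mu^*.$$

Consequently, widely spread probes stay active in every late phase. Let $\mathcal G_\ell$ be the event that $|\langle a,\theta_j-\theta^*\rangle|\le\nu_j$ for all $j\le\ell$ and $a\in\mathcal A_j$.

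**Lemma 4.2 (Spread of the Design).** *Let $\ell_0\le\ell\le L$. On $\mathcal G_{\ell-1}$, the set $\mathcal A_\ell$ spans $\mathbb R^d$ and*

$$\operatorname{tr}M_\ell^{-1}\le C(ds\mu^*/\epsilon_\ell)^2.$$

### 4.2 THE INVERSE ESTIMATOR

The estimator regresses the constant $\mu^*$ on the actions of each late phase and averages the results:

$$
\hat\theta_\ell\in\arg\min_\theta\sum_{t\text{ in phase }\ell+1}(\langle a_t,\theta\rangle-\mu^*)^2,\qquad \hat\theta=\frac1{L-\ell_0}\sum_{\ell=\ell_0}^{L-1}\hat\theta_\ell. \tag{4}
$$

On our action set, either all played arms lie very near the elimination threshold, or the design is wide in every direction. In both cases the regression nearly recovers the demonstrator's own estimate.

**Lemma 4.3 (Error in One Phase).** *Let $\ell_0\le\ell<L$. On $\mathcal G_\ell$, we have $\|\hat\theta_\ell-\theta_\ell\|\le C\gamma ds\|\theta^*\|$.*

Each phase uses fresh noise, so averaging reduces the error further.

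**Theorem 4.1.** *Suppose that $\iota\le1/4$ and (3) holds. On the action set above, for every $\theta^*\in\Theta$, the action estimator (4) satisfies*

$$\frac{\|\hat\theta-\theta^*\|}{\|\theta^*\|}\le\frac{C\iota}{q}\sqrt{\frac{d}{J(L-\ell_0)}}$$

*with probability at least $3/4$.*

## 5 INFORMATION-THEORETIC LOWER BOUND

We now show that every action set has a parameter at which many directions are expensive to explore. Moving in these directions also leaves the reward of the optimal arm unchanged. Write $\Pi_E$ for the orthogonal projection onto $E$.

**Lemma 5.1 (A Wide Normal Cone).** *For every set $\mathcal A$ of $K\ge2$ arms, there are an arm $a^*$, a unit vector $u_0$ for which $a^*$ is the unique optimal arm, and a subspace $E\perp a^*$ of dimension $m\ge1$, such that*

$$\|\Pi_Ea\|\le\frac{Cm}{d\,r_d(K)}\,\langle a^*-a,u_0\rangle\qquad\text{for all }a\in\mathcal A.$$

The information that a play gives about $E$ is thus controlled by its squared gap. This yields a bound for any demonstrator.

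**Theorem 5.1.** *Let $\mathcal A$ be any set of $K\ge2$ arms, and let $R>0$. Consider any demonstrator of bounded length for which $\sum_t\Delta_{a_t}^2\le Q$ with probability at least $0.9$ whenever $R/2\le\|\theta^*\|\le R$. For every fully informed estimator, there is a parameter in this range at which*

$$\frac{\|\hat\theta-\theta^*\|}{\|\theta^*\|}\ge c\min\Big\{1,\frac{d\,r_d(K)}{\sqrt{Q+d\log K}}\Big\}$$

*with probability greater than $1/4$.*

For Phased Elimination, each phase contributes $O(dJ/\iota^2)$ to $Q$.

**Corollary 5.1.** *For all $d\ge2$, $K\ge2$, $L\ge1$ and $\iota\in(0,1]$,*

$$\mathcal E_{\rm full}(K)\ge c\min\Big\{1,\ \iota\sqrt{\frac d{JL}}\;r_d(K)\Big\}.$$

Theorem 5.1 also applies to LinUCB, whose standard analysis bounds the sum of squared gaps by $O(d^2\log^2T)$ [Abbasi-Yadkori et al., 2011].

## 6 THE NUMBER OF ARMS

Choosing $q$ suitably in Theorem 4.1 gives the same function of $K$ as the lower bound.

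**Theorem 6.1.** *Suppose that $\iota\le1/4$, $K\ge W^3$ and $L\ge4\log_2(WK^{1/(d-1)})$. Put $\varepsilon_K=\min\{1,\iota\sqrt{d/(JL)}\,r_d(K)\}$. Then*

$$c\,\varepsilon_K\le\mathcal E_{\rm full}(K)\le\mathcal E_{\rm act}(K)\le CW^{1/(d-1)}\varepsilon_K .$$

*If also $W\le2^d$, both errors equal $\varepsilon_K$ up to universal constants.*

Let $K^*(\varepsilon)$ be the least size of an action set that admits an $\varepsilon$-accurate estimator. The next two results hold for both kinds of estimator.

**Corollary 6.1 (High Dimension).** *There is a universal $c_0>0$ with the following property. Fix $\iota\le1/4$, $\delta$ and $B\ge12$, and let $L=\lceil B\log_2d\rceil$. For all large $d$ and all $\varepsilon\in[d^{-0.49},c_0]$,*

$$\log K^*(\varepsilon)\asymp\frac{\sqrt d}{\varepsilon},$$

*with constants depending only on $\iota,\delta,B$. At this size of action set, the demonstration has length $d^{O(1)}$.*

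An estimator that sees only $a^*$ and $\mu^*$ needs at least $(2\varepsilon)^{-(d-1)}/(3\sqrt d)$ arms (Lemma F.1). At small constant error, watching the demonstrator learn therefore lowers the logarithm of the number of arms from $\Omega(d)$ to order $\sqrt d$, and no further.

**Corollary 6.2 (Fixed Dimension).** *Fix $d$, $\iota\le1/4$, $\delta$ and $\rho>0$. As $L\to\infty$,*

$$K^*(4^{-\rho L})\ge4^{(\rho(d-1)-o(1))L}.$$

*If $\rho<1/4$, then $K^*(4^{-\rho L})=4^{(\rho(d-1)+o(1))L}$.*

When $\log K=O(L)$ we have $T=4^{(1+o(1))L}$. Taking $\rho=(\omega-1)/(2\omega)$ thus gives the number of arms needed for the rate of Guha et al. to hold at every parameter.

## 7 DISCUSSION

The richness assumption of Guha et al. [2024] cannot be avoided by choosing a better estimator or a cleverer small action set. Nor can a moderately longer demonstration replace it. For fixed $\iota$ and $\delta$, Corollary 5.1 shows that with polynomially many arms, a small constant error requires $JL=\Omega(d)$, and hence $T\ge\exp(\Omega(d/\log d))$.

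Our bounds concern the worst parameter, and typical parameters may need fewer arms. The upper bound uses exact G-optimal designs and $\iota\le1/4$. We do not know whether the factor $W^{1/(d-1)}$ is necessary in low dimension.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.
- D. Banerjee, A. Ghosh, S. Ray Chowdhury and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. arXiv:2207.11597, 2022.
- A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *PNAS*, 36, 1950.
- E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sbornik*, 64, 1989.
- A. Güçlü and S. Bose. Tangential randomization in linear bandits (TRAiL): Guaranteed inference and regret bounds. arXiv:2411.12154, 2024.
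- E. Guha, J. James, K. Acharya, V. Muthukumar and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. *UAI*, PMLR 244:1491–1512, 2024.
- W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, PMLR 151:6357–6386, 2022.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian J. Math.*, 12, 1960.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- W. Ma, T. T. Cai and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.
- M. Petriconi, N. Menet and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.
- C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*, 40, 1984.
- D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*, 2023.

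## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $d,\ K,\ L,\ T$ | Dimension, and numbers of arms, phases and rounds |
| $\theta^*,\ \theta_\ell,\ \hat\theta$ | True parameter, demonstrator's estimate, inverse estimate |
| $\epsilon_\ell,\ \nu_\ell,\ \tau_\ell$ | Scale, accuracy and elimination threshold of phase $\ell$ |
| $M_\ell,\ V_\ell$ | Design matrix and Gram matrix of phase $\ell$ |
| $\mathcal G_\ell$ | Event that the first $\ell$ phases are accurate |
| $\mathcal B,\ s=1/q$ | Polytope of the construction and its grid spacing |
| $\Lambda,\ \gamma$ | Positions of the probes and their relative spacing |
| $N(q),\ W$ | Number of lattice points, and arms allowed per lattice point |
| $Q$ | Bound on the sum of squared gaps |

## B TECHNICAL LEMMAS

The polytope $\mathcal B$ imitates the Euclidean ball, in that a normal vector at $y$ is close to $y$ in each coordinate.

**Lemma B.1.** *Suppose that $y$ maximizes $\langle\cdot,v\rangle$ over $\mathcal B$ and that $\langle y,v\rangle=1$. With $\beta=\min\{1,s\sqrt d\}$, we have $|v_i-y_i|\le s+3\beta|y_i|$ for every $i$.*

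*Proof.* On $[js,(j+1)s]$, the function $\phi$ has slope $(2j+1)s$, and $\phi(x)-x^2=(x-js)((j+1)s-x)$. Hence, for all $x$ and all subgradients $w\in\partial\phi(x)$,

$$0\le\phi(x)-x^2\le s|x|,\qquad|w-2x|\le s,\qquad\phi(x)\ge s|x|.$$

The last inequality and $\|y\|\le1$ give $s\|y\|_1\le\beta$.

The point $y$ lies on the boundary of $\mathcal B$. By the optimality conditions, $v=w/\langle w,y\rangle$ for a vector $w$ with $w_i\in\partial\phi(y_i)$. Convexity gives $\langle w,y\rangle\ge\sum_i\phi(y_i)=1$. Moreover $|w_iy_i-2\phi(y_i)|\le3s|y_i|$, and summing gives $|\langle w,y\rangle-2|\le3\beta$. Therefore

$$|v_i-y_i|\le|w_i-y_i\langle w,y\rangle|\le|w_i-2y_i|+3\beta|y_i|\le s+3\beta|y_i|.\qquad\square$$

**Lemma B.2.** *The polytope $\mathcal B$ has at most $2dN(q)$ vertices. Moreover, $N(2)\le16d^4$, and $r_d(N(p))\ge c/p$ for every integer $p\ge1$.*

*Proof.* If two coordinates of $y$ lie outside $s\mathbb Z$, then $\phi$ is affine near both. We can then move $y$ in two opposite directions while keeping $\sum_i\phi(y_i)$ fixed. So a vertex has at most one coordinate outside $s\mathbb Z$. It is determined by one index, the sign at that index, and the other coordinates, which form a point of $s\mathbb Z^{d-1}$ of norm at most $1$. This proves the first claim.

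Let $n=d-1$. An integer vector of norm at most $2$ is a sum of four vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. This proves the second claim.

For the third, note that $N(p)\le e^{hp^2}\big(\sum_{j\in\mathbb Z}e^{-hj^2}\big)^n$ for every $h>0$, and that $r_d$ is decreasing on $[2,\infty)$. Put $x=n/p^2$.

If $x\ge1$, take $e^{-h}=1/(2x)$. The sum is at most $1+2/x$, so $N(p)\le\bar N:=(2e^2x)^{p^2}$. Then $\bar N^{-1/n}\ge1/(2e^2)$ and

$$r_d(\bar N)^2\ge c\,\frac{\log\big(2+x/\log(2e^2x)\big)}{p^2\log(2e^2x)}\ge\frac c{p^2}.$$

If $x<1$, take $h=x$. The sum is at most $1+\sqrt{\pi/x}$, so $N(p)\le(8p/\sqrt n)^n$. Hence $r_d(N(p))\ge\frac{\sqrt n}{8p}\sqrt{(\log2)/d}\ge c/p$. $\square$

## C PHASED ELIMINATION PROOFS

The first two claims below are standard [Lattimore and Szepesvári, 2020, Chapter 22]. They hold for every action set.

**Lemma C.1.** *We have $\mathbb P(\mathcal G_L)\ge1-\delta$. On $\mathcal G_\ell$,*

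$$\{a\in\mathcal A:\Delta_a\le2(1-\iota)\epsilon_\ell\}\subseteq\mathcal A_{\ell+1}\subseteq\{a\in\mathcal A:\Delta_a\le2(1+\iota)\epsilon_\ell\}.$$

*If $\|\theta^*\|\le2/d$, then $\sum_t\Delta_{a_t}^2\le144\,dJL/\iota^2$ on $\mathcal G_L$.*

*Proof.* Condition on the earlier phases and on $\pi_j$. By (2), each $\langle a,\theta_j-\theta^*\rangle$ with $a\in\mathcal A_j$ is a centered Gaussian with variance at most $d/n_j=\nu_j^2/(2J_j)$. Its absolute value exceeds $\nu_j$ with probability at most $e^{-J_j}$. A union bound over arms and phases proves the first claim.

Work on $\mathcal G_\ell$, and let $j\le\ell$. If $a,b\in\mathcal A_j$ and $\Delta_a\le2(1-\iota)\epsilon_\ell$, then $\langle b-a,\theta_j\rangle\le\Delta_a+2\nu_j\le2\epsilon_j$. Induction on $j$ gives the first inclusion. In particular, $a^*$ stays active. Every $a\in\mathcal A_{\ell+1}$ then satisfies $\Delta_a\le\langle a^*-a,\theta_\ell\rangle+2\nu_\ell\le2(1+\iota)\epsilon_\ell$.

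Finally, phase $\ell$ has at most $n_\ell+d^2$ rounds. On $\mathcal G_L$, each has gap at most $\min\{8\epsilon_\ell,2\|\theta^*\|\}$. The phase therefore contributes at most $64\epsilon_\ell^2n_\ell+16\le144\,dJ/\iota^2$ to the sum. $\square$

## D INVERSE ESTIMATOR PROPERTIES

Fix $\theta^*\in\Theta$. Since $\pm e_i\in\mathcal B$, we have $d^{-3/2}\le\mu^*\le\|\theta^*\|\le1$. Also $\gamma\le1/(12\sqrt d)$. For $\ell_0\le\ell\le L$ we use three facts.

**(F1)** We have $\epsilon_\ell\le(\gamma s/d)^2\le s^2\mu^*/144$. All endpoints and padding arms lie in $(1-s^2)\mathcal B$, so their gaps are at least $s^2\mu^*\ge144\epsilon_\ell$.

**(F2)** On $\mathcal G_{\ell-1}$, every arm with gap at most $3\epsilon_\ell$ belongs to $\mathcal A_\ell$. On $\mathcal G_\ell$, every arm of $\mathcal A_{\ell+1}$ has gap at most $2.5\epsilon_\ell$. This is Lemma C.1 with $\iota\le1/4$.

**(F3)** For every $x\in[\gamma^2\epsilon_L,1]$, the set $\Lambda$ meets $[x/2,x]$.

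### D.1 PROOF OF LEMMA 4.1

Fix $i$. Put $h=\|y+se_i\|_{\mathcal B}\in[1-s,1+s]$, $y'=(y+se_i)/h$ and $v=\theta^*/\mu^*$. Let $v'$ be an outer normal to $\mathcal B$ at $y'$, scaled so that $\langle y',v'\rangle=1$. Then $h=\langle y+se_i,v'\rangle\le1+sv_i'$, and so

$$1-\langle y',v\rangle=\frac{h-1-sv_i}{h}\le2s|v_i'-v_i|.$$

We also have $|y_i'-y_i|=|s+(1-h)y_i|/h\le4s$. Applying Lemma B.1 at $y'$ and at $y$ gives

$$|v_i'-v_i|\le\big(s+3\beta(|y_i|+4s)\big)+4s+\big(s+3\beta|y_i|\big)\le18s+6s\sqrt d\,|y_i|.$$

Since $b_{y,i}=(1-s^2)y'$,

$$\Delta_{b_{y,i}}/\mu^*=s^2+(1-s^2)(1-\langle y',v\rangle)\le s^2\big(37+12\sqrt d\,|y_i|\big).$$

The claim follows from the triangle inequality and $\|y\|\le1$. $\square$

### D.2 PROOF OF LEMMA 4.2

Let $y$ be an optimal hub and $g_i=\Delta_{b_{y,i}}$. By (F1), $144\epsilon_\ell\le g_i\le2$. By (F3), there is $\lambda\in\Lambda\cap[\epsilon_\ell/g_i,2\epsilon_\ell/g_i]$. The probe $a=y+\lambda(b_{y,i}-y)$ has gap at most $2\epsilon_\ell$, so both $a$ and $y$ belong to $\mathcal A_\ell$.

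Write $b_{y,i}=\kappa(y+se_i)$, where $\kappa\in[1-s,1+s]\subseteq[\frac12,\frac32]$. Then

$$\lambda\kappa s\,e_i=a-(1-\lambda+\lambda\kappa)y .$$

Thus $\mathcal A_\ell$ spans $\mathbb R^d$, and (2) gives

$$\|e_i\|_{M_\ell^{-1}}\le\frac{2.5\sqrt d}{\lambda\kappa s}\le\frac{5\sqrt d\,g_i}{s\epsilon_\ell}.$$

Square, sum over $i$, and apply Lemma 4.1. $\square$

### D.3 PROOF OF LEMMA 4.3

Write $\epsilon=\epsilon_\ell$ and $M=M_{\ell+1}$. On $\mathcal G_\ell$, the matrix $M$ is invertible by Lemma 4.2. We repeatedly use $d\|\theta^*\|\ge1$.

**Step 1: the demonstrator's estimate is bounded.** Take an optimal hub $y$ and $\lambda\in\Lambda\cap[\epsilon,2\epsilon]$. The probes $(1-\lambda)y\pm\lambda e_i/2$ have gaps at most $3\epsilon$, so they belong to $\mathcal A_\ell$. Subtracting their estimation errors gives $\lambda|\theta_{\ell,i}-\theta_i^*|\le2\nu_\ell\le\epsilon/2$. Hence $\|\theta_\ell\|_\infty\le3/2$ and $\|\theta_\ell\|\le2\sqrt d$.

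**Step 2: reduction to the largest margin.** We have $\mu^*-3\epsilon\le\tau_\ell\le\mu^*$, so $\tau_\ell\ge\mu^*/2$. Set $v=(\mu^*/\tau_\ell)\theta_\ell$. By Step 1 and (F1),

$$\|v-\theta_\ell\|\le12\sqrt d\,\epsilon/\mu^*\le12\gamma^2s^2\le\gamma ds\|\theta^*\|.$$

It remains to bound $\|\hat\theta_\ell-v\|$. Let $a$ maximize $\langle a,\theta_\ell\rangle-\tau_\ell$ over the support of $\pi_{\ell+1}$, and let $w\in[0,2\epsilon]$ be the maximum. In the regression (4), every residual of $v$ has absolute value at most $2w$. Least squares projects the residual vector, so

$$\|\hat\theta_\ell-v\|_{V_{\ell+1}}^2\le4w^2(n_{\ell+1}+d^2)\le8w^2n_{\ell+1}.$$

Here $n_{\ell+1}\ge\epsilon^{-2}\ge d^2$ by (F1). Since $V_{\ell+1}\succeq n_{\ell+1}M$,

$$\|\hat\theta_\ell-v\|\le3w\sqrt{\operatorname{tr}M^{-1}}. \tag{5}$$

If $w\le3\gamma\epsilon$, Lemma 4.2 bounds the right side by $C\gamma ds\mu^*$, and we are done. Assume from now on that $w>3\gamma\epsilon$.

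**Step 3: the arm $a$ is a hub.** By (F2), $\Delta_a\le2.5\epsilon$, so $a$ is not a padding arm. Suppose that $a=y+\lambda(b-y)$ is a probe, where $y$ is now an arbitrary hub. Since $\Delta_b\ge144\epsilon$, we have $\lambda<1$ and $\Delta_y\le\Delta_a$.

Let $a^+=a+\gamma(a-y)$ be the next probe toward $b$. Let $a^-$ be the next probe toward $y$, or $y$ itself if $\lambda=\min\Lambda$. The arms $y,a^+,a^-$ have gaps at most $(1+\gamma)\Delta_a\le3\epsilon$, so they belong to $\mathcal A_\ell$. In particular, $|\langle a-y,\theta_\ell\rangle|\le\Delta_a+2\nu_\ell\le3\epsilon$. We claim that

$$|\langle a-a^\pm,\theta_\ell\rangle|\le3\gamma\epsilon<w .$$

For a neighboring probe, this holds because $a-a^\pm$ is a multiple of $a-y$ with coefficient at most $\gamma$ in absolute value. If $a^-=y$, the left side is at most $2\lambda\|\theta_\ell\|\le4\sqrt d\,\gamma^2\epsilon\le\gamma\epsilon$.

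Both neighbors therefore belong to $\mathcal A_{\ell+1}$. But $a$ lies strictly between them, and by (2) it maximizes the strictly convex function $\|\cdot\|_{M^{-1}}^2$ over $\mathcal A_{\ell+1}$. This is a contradiction.

**Step 4: a played hub forces a wide design.** By (F3), choose $\lambda\in\Lambda\cap[w/16,w/8]$. The probes $p^\pm=(1-\lambda)a\pm\lambda e_i/2$ have gaps at most $2.5\epsilon+1.5\lambda\le3\epsilon$, so they belong to $\mathcal A_\ell$. By Step 1,

$$\langle a-p^\pm,\theta_\ell\rangle\le\lambda(1+\nu_\ell+3/4)\le w,$$

so they also belong to $\mathcal A_{\ell+1}$. By (2) and the parallelogram law,

$$d\ge\tfrac12\big(\|p^+\|_{M^{-1}}^2+\|p^-\|_{M^{-1}}^2\big)=(1-\lambda)^2d+\tfrac{\lambda^2}4\|e_i\|_{M^{-1}}^2 .$$

Thus $\|e_i\|_{M^{-1}}^2\le8d/\lambda\le128d/w$ for every $i$. Now (5) and (F1) give

$$\|\hat\theta_\ell-v\|\le Cd\sqrt w\le Cd\sqrt\epsilon\le C\gamma s\le C\gamma ds\|\theta^*\|.\qquad\square$$

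### D.4 PROOF OF THEOREM 4.1

We first count the arms. Since $\gamma^{-2}\le2^{\ell_0}\le2^L$ and $\gamma\le1/12$,

$$|\Lambda|\le2+\frac{\log(2^L\gamma^{-2})}{\log(1+\gamma)}\le\frac{2L}\gamma .$$

By Lemma B.2, there are at most $2dN(q)(1+6dL/\gamma)\le WN(q)\le K$ hubs and probes. Also $K\ge L$, so $J_\ell\ge J/3$ for every $\ell$.

Define $Z_\ell=\mathbf 1_{\mathcal G_{\ell-1}}(\theta_\ell-\theta^*)$ for $\ell_0\le\ell<L$. On $\mathcal G_{\ell-1}$, given the earlier phases and $\pi_\ell$, the vector $\theta_\ell-\theta^*$ has law $N(0,V_\ell^{-1})$. So the $Z_\ell$ are martingale differences, and Lemma 4.2 gives

$$\mathbb E\|Z_\ell\|^2\le\frac{C(ds\mu^*/\epsilon_\ell)^2}{n_\ell}\le\frac{C\iota^2s^2d\,\|\theta^*\|^2}{J}.$$

By orthogonality and Markov's inequality, with probability at least $0.9$ the average of the $Z_\ell$ has norm at most $C\iota s\|\theta^*\|\sqrt{d/(J(L-\ell_0))}$.

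The event $\mathcal G_L$ also has probability at least $0.9$. On it, Lemma 4.3 shows that $\hat\theta-\theta^*$ differs from this average by at most $C\gamma ds\|\theta^*\|\le C\iota s\|\theta^*\|\sqrt{d/(JL)}$. A union bound completes the proof. $\square$

## E LOWER BOUND PROOFS

### E.1 PROOF OF LEMMA 5.1

We take a normal cone of large Gaussian measure and stand at its centroid. If walls were close in many independent directions, the cone would have small measure.

**Step 1: the centroid.** Let $k=\log K$ and $G\sim N(0,I_d)$. The $K$ cones $\{\theta:a\text{ is optimal for }\theta\}$ cover $\mathbb R^d$. So one of them, say the cone $\mathcal N$ of $a^*$, satisfies $\mathbb P(G\in\mathcal N)\ge e^{-k}$. Let $z=\mathbb E[G\mid G\in\mathcal N]$. For $a\ne a^*$, the function $\langle a^*-a,\cdot\rangle$ is positive almost everywhere on $\mathcal N$. Hence $\langle a^*-a,z\rangle>0$, and we may put $u_0=z/\|z\|$.

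Jensen's inequality gives

$$e^{\|z\|^2}\le\mathbb E[e^{\langle z,G\rangle}\mid G\in\mathcal N]\le e^{k+\|z\|^2/2}.$$

Since $\mathcal N$ is a cone, the event $G\in\mathcal N$ is independent of $\|G\|$, so also $\|z\|\le\mathbb E\|G\|\le\sqrt d$. Together,

$$\|z\|\le\sqrt{2\min\{d,k\}}. \tag{6}$$

**Step 2: greedy selection.** Consider the vectors $(a^*-a)/\langle a^*-a,z\rangle$ for $a\ne a^*$. Start with $S_0=\operatorname{span}(a^*)$. For $j=1,\dots,d-1$, let $p_j$ be one of these vectors at maximal distance from $S_{j-1}$. Call this distance $\sigma_j$, and set $S_j=S_{j-1}+\operatorname{span}(p_j)$. The sequence $\sigma_j$ is nonincreasing.

For each $j$, choose a subspace $E\subseteq S_{j-1}^\perp$ of dimension $m=d-j$. It is orthogonal to $a^*$ and satisfies

$$\|\Pi_Ea\|=\|\Pi_E(a^*-a)\|\le\sigma_j\|z\|\,\langle a^*-a,u_0\rangle\qquad\text{for all }a\in\mathcal A .$$

By (1) and (6), it suffices to find $j$ with

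$$\frac{\sigma_j}{d-j}\le\frac{CK^{1/(d-1)}}{d\sqrt{\log(2+d/k)}}. \tag{7}$$

**Step 3: a product inequality.** For $x\ge0$ and a standard normal variable $Z$, define the nonincreasing function

$$\psi(x)=\sup_{b\in\mathbb R}\mathbb E\big[\mathbf 1\{Z+b\ge0\}e^{-x(Z+b)}\big].$$

Let $Y_i=\langle p_i,G\rangle$. On $\{G\in\mathcal N\}$ each $Y_i$ is nonnegative, and $\mathbb E[Y_i\mid G\in\mathcal N]=1$. The projection of $G$ onto $S_{i-1}$ determines $Y_1,\dots,Y_{i-1}$. Given this projection, $Y_i$ is Gaussian with variance $\sigma_i^2$. For every $\kappa>0$ and $j\le d-1$, we conclude that

$$e^{-k-\kappa j}\le\mathbb E\prod_{i\le j}\mathbf 1\{Y_i\ge0\}e^{-\kappa Y_i}\le\prod_{i\le j}\psi(\kappa\sigma_i). \tag{8}$$

The first inequality restricts the expectation to $\mathcal N$ and applies Jensen's inequality. The second conditions successively.

**Step 4: many arms.** Suppose that $k\ge d/300$, and let $n=d-1$. The normal density is at most $1$, so $\psi(x)\le1/x$. With $\kappa=1$ and $j=n$, inequality (8) gives $\prod_{i\le n}\sigma_i\le Ke^n$. This bound also holds trivially if some $\sigma_i$ vanishes. Therefore

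$$\min_j\frac{\sigma_j}{d-j}\le\Big(\frac{Ke^n}{n!}\Big)^{1/n}\le\frac{e^2K^{1/n}}n .$$

As $\log(2+d/k)\le\log302$, this proves (7).

**Step 5: few arms.** Suppose that $k<d/300$. Take $j=\lfloor d/2\rfloor$ and $\kappa=k/j<1/100$. By (8) and monotonicity, $\psi(\kappa\sigma_j)\ge e^{-2\kappa}\ge1-2\kappa$.

Choose $w$ with $\mathbb P(Z>w)=3\kappa$. Then $w>1$, and the Gaussian tail bound $\mathbb P(Z>w)\ge e^{-Cw^2}$ gives $w\ge c\sqrt{\log(2+d/k)}$. Now consider the integrand that defines $\psi(x)$. If $b\le w$, it vanishes with probability at least $3\kappa$. If $b>w$, it is at most $e^{-xw}$ whenever $Z\ge0$. Hence

$$1-\psi(x)\ge\min\big\{3\kappa,\tfrac12(1-e^{-xw})\big\}.$$

At $x=\kappa\sigma_j$ the left side is at most $2\kappa$, so $1-e^{-\kappa\sigma_jw}\le4\kappa$. This implies $\sigma_j\le5/w$. Since $d-j\ge d/2$, inequality (7) follows. $\square$

### E.2 PROOF OF THEOREM 5.1

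Take $a^*,u_0,E,m$ from Lemma 5.1. Put $\theta_0=\frac34Ru_0$ and $g(a)=\langle a^*-a,\theta_0\rangle$. Then

$$\|\Pi_Ea\|\le g(a)/\varrho\quad\text{for all }a,\qquad\text{where }\varrho=cRd\,r_d(K)/m. \tag{9}$$

Let $u_1,\dots,u_m$ be an orthonormal basis of $E$, and let $Q'=Q+d\log K$. For $\xi\in\{\pm1\}^m$, define

$$\theta_\xi=\theta_0+\alpha\sum_i\xi_iu_i,\qquad\alpha=\min\Big\{\frac{\varrho}{100}\sqrt{\frac m{Q'}},\ \frac R{4\sqrt m}\Big\}.$$

Every $\theta_\xi$ has norm in $[R/2,R]$. Draw $\xi$ uniformly.

**Most parameters share the same side information.** Call $\xi$ *good* if $|\langle a,\theta_\xi-\theta_0\rangle|\le g(a)/2$ for all $a$. By Hoeffding's inequality and (9), $\xi$ fails to be good with probability at most

$$2K\exp\big(-\varrho^2/(8\alpha^2)\big)\le2K\exp(-1250\,Q'/m)\le2K^{-1249}<0.01 .$$

For good $\xi$, the arm $a^*$ is uniquely optimal, its reward is $\langle a^*,\theta_0\rangle$, and $\Delta_a\ge g(a)/2$ for every $a$.

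**A truncated demonstration carries little information.** Stop the demonstrator before any play that would make $\sum_tg(a_t)^2$ exceed $4Q$. For good $\xi$, this happens with probability at most $0.1$. Let $\mathbb P_\xi$ be the law of the truncated history, including the rewards and the internal randomness. Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ flipped. The stopping rule does not depend on $\xi$, so the chain rule for divergence and (9) give, for every $\xi$,

$$\sum_{i=1}^m\mathrm{KL}(\mathbb P_\xi,\mathbb P_{\xi^{(i)}})=2\alpha^2\,\mathbb E_\xi\sum_t\|\Pi_Ea_t\|^2\le\frac{8\alpha^2Q}{\varrho^2}\le\frac{8m}{10^4}.$$

By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\xi$ and $\mathbb P_{\xi^{(i)}}$ is at most $0.02$ on average over $\xi$ and $i$.

**Many signs are estimated incorrectly.** Supply the estimator with the fixed pair $(a^*,\langle a^*,\theta_0\rangle)$, and let it output $0$ on runs that were stopped. Let $F$ be the fraction of indices $i$ at which the sign of $\langle\hat\theta-\theta_0,u_i\rangle$ differs from $\xi_i$, counting zero as positive. The two error probabilities of a test sum to at least one minus the total variation distance. Hence $\mathbb EF\ge0.49$, and so $\mathbb P(F\ge0.1)\ge0.39$.

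With probability at least $0.39-0.01-0.1=0.28$, the vector $\xi$ is good, the run is not stopped, and $F\ge0.1$. On this event the estimator received the complete history and the correct side information, and $\|\hat\theta-\theta_\xi\|\ge\alpha\sqrt{m/10}$. So for some good $\xi$, this error occurs with probability greater than $1/4$ in the original experiment. Finally,

$$\frac{\alpha\sqrt m}{\|\theta_\xi\|}\ge\min\Big\{\frac{c\,d\,r_d(K)}{\sqrt{Q'}},\frac14\Big\}.\qquad\square$$

### E.3 PROOF OF COROLLARY 5.1

Apply Theorem 5.1 with $R=2/d$, so that all its parameters lie in $\Theta$. By Lemma C.1, we may take $Q=144\,dJL/\iota^2$. Then $Q+d\log K\le145\,dJL/\iota^2$. $\square$

## F PROOFS FOR SECTION 6

### F.1 PROOF OF THEOREM 6.1

The lower bound is Corollary 5.1. The estimator $\hat\theta=0$ shows that $\mathcal E_{\rm act}(K)\le1$.

Let $X=K/W$. Then $X\ge W^2\ge N(2)$ by Lemma B.2, and $\log X\ge\frac23\log K$. Let $q_1\ge2$ be the largest integer with $N(q_1)\le X$. Since $X<N(2q_1)$, Lemma B.2 and (1) give

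$$1/q_1\le Cr_d(X)\le CW^{1/(d-1)}r_d(K).$$

Take $q=\min\{q_1,\lceil1/r_d(K)\rceil+1\}\ge2$. Then $K\ge WN(q)$ and $1/q\le CW^{1/(d-1)}r_d(K)$.

Moreover, $q\le2+1/r_d(K)\le3\sqrt d\,K^{1/(d-1)}$. Hence $dq/\gamma\le\frac12WK^{1/(d-1)}$, and the assumption on $L$ gives $\ell_0\le L/2$. Theorem 4.1 now yields the upper bound. If $W\le2^d$, then $W^{1/(d-1)}\le4$. $\square$

### F.2 PROOF OF COROLLARY 6.1

For the upper bound, take $K=\lceil\exp(A\sqrt d/\varepsilon)\rceil$ with a large constant $A$. Then $\log K\le J=O(d^{0.99})$, so

$$W=42\,d^{5/2}L^{3/2}J^{1/2}/\iota=o(d^3)\qquad\text{and}\qquad K^{1/(d-1)}\to1.$$

All hypotheses of Theorem 6.1 hold for large $d$, including $W\le2^d$. Since $r_d(K)^2\le C\log d/\log K$ and $L\ge\log d$, we obtain $\mathcal E_{\rm act}(K)\le C\sqrt d/\log K$. This is less than $\varepsilon$ when $A$ is large. The length of the demonstration is $O(dJ4^L+Ld^2)=d^{O(1)}$.

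For the lower bound, suppose that $\log K\le k_1:=a\sqrt d/\varepsilon$, with a small constant $a\le1$. Then $k_1\le d^{0.99}$, so $r_d(K)\ge c\sqrt{\log d/k_1}$. Also $J\le2k_1$ for large $d$. Corollary 5.1 gives

$$\mathcal E_{\rm full}(K)\ge c\min\{1,c_1\sqrt d/k_1\}=c\min\{1,c_1\varepsilon/a\},$$

where $c_1>0$ depends only on $\iota$ and $B$. This exceeds $\varepsilon$ when $c_0<c$ and $a<cc_1$. $\square$

### F.3 PROOF OF COROLLARY 6.2

Here implicit constants may depend on $d,\iota,\delta,\rho$. If $K\le4^{\rho(d-1)L}$, then $J=O(L)$, and Corollary 5.1 gives $\mathcal E_{\rm full}(K)=\Omega(K^{-1/(d-1)}/L)$. This proves the lower bound.

For $\rho<1/4$, take $q=\lceil L4^{\rho L}\rceil$ and $K=L^3(2q+1)^{d-1}$. Then $J=O(L)$ and $W=O(L^2)$, while $N(q)\le(2q+1)^{d-1}$ and $\ell_0=4\rho L+O(\log L)$. So (3) holds for large $L$. Theorem 4.1 gives error $O(1/q)$, which is eventually at most $4^{-\rho L}$. $\square$

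### F.4 LEARNING FROM THE OPTIMAL ARM ALONE

**Lemma F.1.** *If an estimator that sees only $a^*$ and $\mu^*$ is $\varepsilon$-accurate on a set of $K$ arms, then $K\ge(2\varepsilon)^{-(d-1)}/(3\sqrt d)$.*

*Proof.* Consider two parameters in $\Theta$ with the same unique optimal arm and the same optimal reward. They induce the same law of $\hat\theta$. Their success events have probability at least $3/4$ and hence intersect, so the parameters are within distance $2\varepsilon$.

Let $v_j$ be the volume of the unit ball in $\mathbb R^j$. Fix an arm $a$, and slice the parameters for which it is uniquely optimal by parallel hyperplanes on which $\langle a,\cdot\rangle$ is constant. Each slice has diameter at most $2\varepsilon$, so these parameters occupy volume at most $2(2\varepsilon)^{d-1}v_{d-1}$. Up to a null set, the $K$ such regions cover $\Theta$, whose volume is at least $\frac34v_d$. The claim follows from $v_{d-1}\le\sqrt d\,v_d$. $\square$
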